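# What Is a Target Marginal Worth? Sharp Limits for Target-Aware Regression Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression models are often deployed in populations whose covariate and response marginals are known. The benefit of this knowledge has been computed for linear models with Gaussian marginals, and we determine it for general models. When the noise law is unknown, an exactly known response marginal removes the variance of a bounded number of parameters, whatever the model, the dimension or the shift. If the signal values fill a set of length $L$ and the noise level $\sigma$ is small, the largest such number is asymptotic to $cL/\sigma$. The constant is explicit, and equals $\zeta(3/2)/(4\sqrt\pi)$ for Gaussian noise. We also find the largest fraction of variance that can be removed from a model of given size. In flexible models at high signal-to-noise ratio, post hoc calibration collects the whole gain exactly when the density ratio is a function of the signal, while matching two moments collects a vanishing share. Finally, we prove a finite-sample theorem for arbitrary learners, which replaces the response marginal by a few labeled target pairs and is optimal at high signal-to-noise ratio. It implies that, under even slight uncertainty about the noise, the marginal does not improve the leading minimax constant in nonparametric regression.

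## 1 Introduction

Labels from a deployment population are usually scarce, but their distribution may be available from a census, a registry or a simulator. A known response distribution imposes infinitely many exact constraints on the target law. One might therefore hope that it substitutes for a large labeled sample, especially when the regression model is flexible.

Hou and Zheng [1] examine this prospect for linear regression with Gaussian target marginals. In the isotropic case their estimators save about one degree of freedom in the slope. At high signal-to-noise ratio, rescaling the fitted values to match two moments recovers almost all of this saving. They expect the role of the signal-to-noise ratio, and the near-optimality of post hoc calibration, to persist in nonlinear models. A Gaussian marginal has only two parameters, however, so that setting does not reveal what a whole distribution is worth.

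In this paper we answer that question. Our main **contributions** are as follows.

1. We bound the number of parameters that the response marginal can save, uniformly over smooth regression models and bounded shifts. We determine the sharp constant, and the optimal gain as a function of model size, at high signal-to-noise ratio (Theorem 3.1).
2. We compute the gain in target risk for flexible models, and the part of it available to post hoc calibration (Theorem 3.2).
3. We show that any learner using the exact marginal can be imitated using a few target labels, with a matching lower bound at high signal-to-noise ratio (Theorem 3.3). Consequently, nonparametric minimax risks are unchanged to first order (Corollary 3.1).

## 2 Related Work

**Target-aware regression and calibration.** The closest work is [1], which compares three estimators that use the target mean and variance. Hou et al. [2] calibrate nonlinear predictors to a full target distribution, with empirical support and a Stein-type argument. Neither paper bounds the gain available to all estimators.

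**Estimation with known marginals.** Bickel, Ritov and Wellner [3] obtain the efficiency bound for linear functionals of a bivariate law with known marginals. Liu et al. [4] express the variance reduction on finite spaces through conditional expectation operators. Our Proposition 3.1 is a projection calculation in this tradition, combined with conditional moment restrictions [5] and auxiliary population moments [6]. Our contribution is to evaluate the resulting gain over all regression models.

**Unlinked and unlabeled data.** With a known noise law, the two marginals alone can identify a monotone or linear regression function [7, 8]. Balabdaoui and Chen [9] combine matched and unmatched samples in a linear model of fixed dimension with known noise, and give an explicit gain in the Gaussian case. Göpfert et al. [10] ask when the *covariate* marginal improves learning rates. We take that marginal as given.

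**Analytic tools.** Our trace formula has the form of the Kac–Murdock–Szegő theorem [11]. The operator here is not a truncated convolution, and we reach the limit through convergence of subspaces in the sense of Mosco [12]. Theorem 3.3 uses local moment matching for Gaussian mixtures [13, 14] and aggregation [15].

## 3 Methods

### 3.1 Setup and notation

As in [1], the subscripts $s$ and $k$ denote the source and the known target. The two laws share the conditional distribution of $Y\in\mathbb R$ given $X\in\mathbb R^d$. We observe $n$ independent source pairs. Write $\|\cdot\|_k$ for the norm of $L^2(P_{k,x})$.

**Assumption 3.1.** The true law is $Y=f(X)+\sigma Z$, where $f$ takes values in $[0,A]$. The noise $Z$ is independent of $X$, with mean $0$, variance $1$ and a continuous positive density $g$. If $g^+(z)$ and $g^-(z)$ denote the maximum and minimum of $g$ on $[z-1,z+1]$, then
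$$C_g:=\int(1+|z|)^2\,\frac{g^+(z)^2}{g^-(z)}\,dz<\infty .$$

Gaussian, Laplace, logistic and finite-variance Student noise all qualify.

**Assumption 3.2.** The target marginals $P_{k,x}$ and $P_{k,y}$ are known. The density ratio $w=dP_{k,x}/dP_{s,x}$ is bounded and known.

**Assumption 3.3.** The regression model $\{f_\theta\}$ has $p$ parameters. One is a free intercept, and the others range over a compact convex set. The map $\theta\mapsto f_\theta$ is continuously differentiable in the supremum norm and is one-to-one into $L^2(P_{s,x})$. The truth $f$ corresponds to an interior point, where the gradient $\dot f$ has a nonsingular moment matrix $Q_s=\mathbb E_s[\dot f\dot f^\top]$.

The statistician knows that $\mathbb E[Y\mid X]$ belongs to the model. The conditional law is otherwise unknown, and is not known to have the additive form of Assumption 3.1. Section 3.5 treats noise that is known almost exactly. All proofs are in the Supplement.

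### 3.2 Least-squares baseline and the efficiency bound

The least-squares estimator $\hat\theta$ has influence function $\psi_0=\sigma Q_s^{-1}\dot f(X)Z$ and asymptotic covariance $\Sigma_0=\sigma^2Q_s^{-1}$ [16, Example 5.27]. It is efficient when $P_{k,y}$ is unavailable [5]. Put $\hat f=f_{\hat\theta}$.

Let $V$ be the span of the coordinates of $\dot f$, and let $\mathcal H=\{h\in L^2(P_s):\mathbb E[h\mid X]=0\}$. The map $Jv=v(X)Z$ is an isometry from $L^2(P_{s,x})$ into $\mathcal H$, with adjoint $J^*h=\mathbb E[hZ\mid X]$. Define
$$\mathcal B=\overline{\{w(X)(b(Y)-\mathbb E[b(Y)\mid X])\}},\qquad \mathcal T=\{h\in\mathcal H:J^*h\in V,\ h\perp\mathcal B\},$$
where $b$ ranges over bounded Borel functions of compact support. Orthogonal projections are denoted by $\Pi$.

Regularity of estimators refers to differentiable submodels that preserve the known marginals, along which $\theta$ is differentiable and $\mathbb E_sY^2$ stays bounded. A *discrepancy* is a regular, asymptotically linear estimator of zero. For bounded $a$ and $b$, and with $\mathbb P_n$ the source average, examples are
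$$\mathbb P_n[w\,b(Y)]-\mathbb E_kb(Y),\qquad \mathbb P_n[w\,a(X)]-\mathbb E_ka(X),\qquad \mathbb P_n[a(X)(Y-\hat f(X))].\tag{1}$$

**Proposition 3.1.** *Under Assumptions 3.1–3.3, the semiparametric efficiency bound for $\theta$ is $\Sigma_*=\operatorname{Cov}(\Pi_{\mathcal T}\psi_0)$. It is approached arbitrarily closely by adding to $\hat\theta$ a linear combination of finitely many statistics (1).*

We measure the value of the response marginal by the *number of parameters saved*,
$$D=p-\operatorname{tr}(\Sigma_0^{-1}\Sigma_*).$$
Without shift, the marginal lowers the asymptotic excess prediction error from $\sigma^2p/n$ to $\sigma^2(p-D)/n$. For a fixed true law, let $D_p$ be the supremum of $D$ over all $p$-parameter models satisfying Assumption 3.3.

### 3.3 The number of parameters saved

Let $\varphi(\xi)=\mathbb Ee^{i\xi Z}$, and define
$$\Lambda(\xi)=\frac{|\varphi'(\xi)|^2}{1-|\varphi(\xi)|^2},\qquad c_g=\frac1\pi\int_0^\infty\Lambda(\xi)\,d\xi .$$
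Let $\Lambda^*$ be the decreasing rearrangement of $\Lambda$ on $(0,\infty)$.

**Assumption 3.4.** Under the target, $f(X)$ has a density that is positive almost everywhere on its closed support $K$. We write $L$ for the Lebesgue measure of $K$.

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold.*

*(a) For every model and every $\sigma>0$, we have $D\le C_g(1+A/\sigma)$.*

*(b) Suppose also that Assumption 3.4 holds. Fix $f$, $g$ and the covariate laws, and let $\sigma\to0$. Then*
$$\sup_pD_p\sim c_g\,\frac L\sigma .$$
*If $p\sigma/L\to\alpha\in(0,\infty)$, then*
$$\frac{D_p}{p}\longrightarrow\Psi(\alpha):=\frac1{\pi\alpha}\int_0^{\pi\alpha}\Lambda^*(\xi)\,d\xi .$$
*For Gaussian noise, $\Lambda^*(\xi)=\xi^2/(e^{\xi^2}-1)$ and $c_g=\zeta(3/2)/(4\sqrt\pi)\approx0.368$.*

**Remark 3.1.** The limits do not depend on the covariate dimension, the shift, or the shape of the signal density. Moreover $\Psi(0+)=1$, and $\Psi(\alpha)\sim c_g/\alpha$ as $\alpha\to\infty$. The marginal can therefore remove almost all the variance of a suitable model with far fewer than $L/\sigma$ parameters. It removes a negligible fraction from every much larger model.

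### 3.4 Post hoc calibration

Define the asymptotic risk of a predictor $\tilde f$ as the mean of the limit law of $n\|\tilde f-f\|_k^2$. Its *gain* is the asymptotic risk of $\hat f$ minus its own. The gain at the efficiency bound is
$$\mathcal G_{\rm all}=\operatorname{tr}\big(\mathbb E_k[\dot f\dot f^\top](\Sigma_0-\Sigma_*)\big).$$

A *post hoc calibration* changes each prediction according to its value alone:
$$\tilde f(x)=\hat f(x)+\sum_j\Delta_j\,h_j(\hat f(x)).\tag{2}$$
Here the sum is finite, the $h_j$ are Lipschitz, and the $\Delta_j$ are arbitrary discrepancies. Let $\mathcal G_{\rm post}$ be the supremum of the gain over (2). Let $\mathcal G_{\rm aff}$ be the supremum when the $h_j$ are affine, as in matching a mean and a variance. Put $w_j(t)=\mathbb E_k[w(X)^j\mid f(X)=t]$.

**Theorem 3.2.** *Under Assumptions 3.1–3.4, every model satisfies $\mathcal G_{\rm aff}\le2\|w\|_\infty\sigma^2$. Along any sequence of models whose spaces $V$ increase to a dense subspace of $L^2(P_{s,x})$, the gains $\mathcal G_{\rm all}$ and $\mathcal G_{\rm post}$ converge. Their limits do not depend on the sequence and satisfy, as $\sigma\to0$,*
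$$\mathcal G_{\rm all}^\infty\sim c_g\,\sigma\int_K\frac{w_2(t)}{w_1(t)}\,dt,\qquad \mathcal G_{\rm post}^\infty\sim c_g\,\sigma\int_Kw_1(t)\,dt .$$
*The ratio $\mathcal G_{\rm post}^\infty/\mathcal G_{\rm all}^\infty$ tends to one if and only if $w(X)$ is a function of $f(X)$, almost surely under the target. In that case the ratio equals one for every $\sigma$.*

**Remark 3.2.** In flexible models, two-moment rescaling collects only an $O(\sigma)$ share of the available gain. Its share thus falls as the signal-to-noise ratio rises, in contrast with the linear Gaussian case. The proof shows that the efficient correction has the form $w(x)h(f(x))$, so the density ratio is exactly what post hoc calibration omits.

### 3.5 Arbitrary learners at finite sample sizes

We now drop the parametric model and allow arbitrary fixed covariate laws. Let $P_f$ denote the conditional law $\mathcal N(f(x),\sigma^2)$, with density $p_f$. Let $\mathcal N_\delta(f)$ consist of the conditional densities $p$ whose mean is $f$ plus a constant and which satisfy
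$$\sup_x\int\Big(1+\frac{(y-f(x))^2}{\sigma^2}\Big)\,|p(y\mid x)-p_f(y\mid x)|\,dy\le\delta.\tag{3}$$
The constant is then at most $\sigma\delta$ in absolute value. When $\delta\ll1/n$, the training sample cannot distinguish these laws from $P_f$.

Write $\mathcal R(\bar f,P)=\mathbb E_P\|\bar f-\mathbb E_P[Y\mid X=\cdot\,]\|_k^2$. Estimators may be randomized and may depend on the covariate laws. Below, $C$ and $c$ are positive absolute constants.

**Theorem 3.3.** *Let $\sigma\le A$ and $0<\delta\le\sigma/(3A)$. Put $\ell=\log(1/\delta)$ and $H=(A/\sigma)\ell^{3/2}+\ell^2$.*

*(a) Let $\bar f$ be any estimator using $n$ source pairs and the exact marginal $P_{k,y}$. For each $m\ge0$ there is an estimator $\tilde f$, using the source pairs and $m$ labeled target pairs but not $P_{k,y}$, such that for every measurable $f$ with values in $[0,A]$,*
$$\mathcal R(\tilde f,P_f)\le\sup_{P\in\mathcal N_\delta(f)}\mathcal R(\bar f,P)+CA^2\Big(\frac H{m+1}+(n+1)\delta\Big).$$

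*(b) Suppose that $\ell\ge20$ and $(A/\sigma)\ell^{3/2}\le m\le\delta^{-1/8}/2$, and let $X$ be uniform on $[0,1]$. There is a finite class $\mathcal F$ of functions into $[0,A]$ with two properties. An estimator using $P_{k,y}$ alone has risk at most $\sigma^2\delta^2$ on $\bigcup_{f\in\mathcal F}\mathcal N_\delta(f)$. Every estimator using only $m$ labeled target pairs satisfies*
$$\max_{f\in\mathcal F}\mathcal R(\tilde f,P_f)\ge cA^2\,\frac{(A/\sigma)\ell^{3/2}}m .$$

Thus the term $A^2H/m$ is optimal up to an absolute constant when $A/\sigma\ge\sqrt\ell$.

**Corollary 3.1.** *Fix $\sigma$, a bounded density ratio $w$, and any class $\mathcal F$ of functions into $[0,A]$. Let $\mathcal R_n$ be the minimax risk over $\{P_f:f\in\mathcal F\}$ from $n$ source pairs. Let $\mathcal R_n^{\rm marg}$ be the minimax risk over $\bigcup_{f\in\mathcal F}\mathcal N_{\delta_n}(f)$ when $P_{k,y}$ is also given, where $0<\delta_n\le n^{-2}$. For large $n$ and $1\le m\le n$,*
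$$\mathcal R_{n+m}-C'\,\frac{\log^2(1/\delta_n)}m\le\mathcal R_n^{\rm marg}\le\mathcal R_n+\frac{C'}n,$$
*where $C'$ depends only on $A$, $\sigma$ and $\|w\|_\infty$. If $\mathcal R_n$ is regularly varying and $n\mathcal R_n/\log^2(1/\delta_n)\to\infty$, then $\mathcal R_n^{\rm marg}/\mathcal R_n\to1$.*

**Remark 3.3.** Some uncertainty is necessary. For nondecreasing $f$, uniform covariates and $\delta=0$, the marginal determines $f$, and the risk is zero. For $\delta_n=n^{-a}$ with any fixed $a\ge2$, the corollary with $m=n$ restores the usual rate $n^{-2/3}$.

The uncertainty may instead lie in the marginal. Suppose that the noise is exactly Gaussian and $N$ unlinked target responses replace $P_{k,y}$. Then a regularly varying minimax risk is again unchanged to first order, provided $\log^2(n+N)=o(n\mathcal R_n)$.

## 4 Numerical Examples

These examples evaluate the formulas above and involve no simulation.

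**Model size.** For Gaussian noise, Theorem 3.1 gives the following largest fractions of variance removed.

| $\alpha=p\sigma/L$ | 0.1 | 0.25 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|---|
| $\Psi(\alpha)$ | 0.984 | 0.904 | 0.685 | 0.368 | 0.184 | 0.037 |

**Shift geometry.** If $w(X)$ and $f(X)$ are independent under the target, the post hoc share in Theorem 3.2 tends to $(\mathbb E_kw)^2/\mathbb E_kw^2$. Suppose that a group makes up 1% of the target and 0.01% of the source, and that there is no other shift. The share is then about 4%.

**Gaussian signal.** The proofs rest on the eigenvalues of $\Gamma=J^*\Pi_{\mathcal B}J$, which is also defined for unbounded signals. Take $w=1$ and $Y=RS+\sqrt{1-R^2}\,Z$, where $S=f(X)/R$ and $Z$ are independent standard normals. Taking $b$ to be the $j$th Hermite polynomial and using the Hermite addition formula gives
$$\lambda_j=\frac{j(1-R^2)R^{2j-2}}{1-R^{2j}},\qquad j\ge1 .$$
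The value $\lambda_1=1$ corresponds to the intercept. The value $\lambda_2=2R^2/(1+R^2)$ equals the reduction in scaled slope error reported in [1] for the hybrid estimator in the isotropic case. The remaining eigenfunctions are orthogonal to linear functions of Gaussian covariates.

## 5 Discussion

The value of a response marginal is set by the number of signal levels that the noise allows one to distinguish. This confirms the central role of the signal-to-noise ratio anticipated in [1]. The expected near-optimality of post hoc calibration holds for flexible models, but it requires nonlinear calibration maps and a shift that acts through the signal.

Our results concern a bounded signal and a scalar response. In Theorems 3.1 and 3.2 the sample size tends to infinity before the model grows or the noise shrinks, and attaining the bounds uses the known density ratio. Theorem 3.3 has neither of these two restrictions, but we have not determined its optimal logarithmic factor when $A/\sigma<\sqrt\ell$.

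# Supplement

## S.1 Detailed Operator Derivations

This section determines the spectrum of $\Gamma=J^*\Pi_{\mathcal B}J$ on $L^2(P_{s,x})$.

### S.1.1 Reduction to one dimension

For a locally finite measure $\nu$ on $\mathbb R$, work in $L^2(\nu(dt)\,g(z)dz)$, and again write $(Jv)(t,z)=v(t)z$. Put
$$\mathcal D_\sigma b(t,z)=b(t+\sigma z)-\mathbb E\,b(t+\sigma Z).$$
Let $\Pi_{\nu,\sigma}$ project onto the closure of these functions, with $b$ bounded and compactly supported. Set $G_{\nu,\sigma}=J^*\Pi_{\nu,\sigma}J$, a positive contraction on $L^2(\nu)$. We omit $\sigma$ when it equals one.

Define $\mu(E)=\mathbb E_s[w^2\mathbf 1\{f(X)\in E\}]$. This measure has density $w_1>0$ with respect to the target law of $f(X)$. The map $Uv=w\cdot(v\circ f)$ is an isometry from $L^2(\mu)$ into $L^2(P_{s,x})$. Its extension $h\mapsto w(X)h(f(X),Z)$ carries the range of $\Pi_{\mu,\sigma}$ onto $\mathcal B$ and intertwines the two maps $J^*$. Hence
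$$\Gamma=UGU^*,\qquad G:=G_{\mu,\sigma}.\tag{S.1}$$

For any $t_0$, the substitution $t\mapsto t_0+\sigma t$ makes $G$ unitarily equivalent to $G_\nu$, where $\nu(E)$ is any positive multiple of $\mu(t_0+\sigma E)$. The interval $[t_0,t_0+\sigma)$ becomes $I=[0,1)$.

### S.1.2 A local trace bound

**Lemma S.1.** *For every $\nu$, we have $\operatorname{tr}(\mathbf 1_IG_\nu\mathbf 1_I)\le C_g$.*

*Proof.* We may assume $\nu(I)>0$. For $t,t'\in I$, let
$$\kappa(t,t',z)=\frac{(t'+z-t)\,g(t'+z-t)}{g(z)},$$
and let $\kappa=0$ otherwise. Substituting $y=t'+z$ and using $\mathbb EZ=0$ gives, for $t,t'\in I$,
$$\int\kappa^2g\,dz=\int\frac{(y-t)^2g(y-t)^2}{g(y-t')}\,dy\le C_g,$$
$$\int\kappa(t,t',z)\,\mathcal Db(t',z)\,g(z)\,dz=\int b(y)(y-t)g(y-t)\,dy=(J^*\mathcal Db)(t).$$
Average the second identity over $t'\in I$ with respect to $\nu$. If $T_\nu$ is the integral operator with kernel $\kappa/\nu(I)$, we obtain
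$$\mathbf 1_IJ^*\Pi_\nu=T_\nu\Pi_\nu .\tag{S.2}$$
The trace in question is the squared Hilbert–Schmidt norm of this operator. It is at most $\|T_\nu\|_{\rm HS}^2\le C_g$. ∎

Covering $[0,A]$ by intervals of length $\sigma$ shows that $\Gamma$ is trace class, with
$$\operatorname{tr}\Gamma=\operatorname{tr}G\le C_g(1+A/\sigma).\tag{S.3}$$

### S.1.3 The local limit

When $\nu=\rho\,dt$, multiplication by $\sqrt\rho$ embeds the space in $L^2(dt\,g(z)dz)$. In this fixed space, $\Pi_\rho$ projects onto the closure $\mathcal B_\rho$ of the functions $\sqrt\rho\,\mathcal Db$. The subscript $1$ refers to $\rho\equiv1$.

**Lemma S.2.** *If $\int|\rho_j(t)-1|(1+t^2)^{-1}dt\to0$, then $\Pi_{\rho_j}\to\Pi_1$ strongly.*

*Proof.* For bounded, compactly supported $b$, Chebyshev's inequality gives $\operatorname{Var}b(t+Z)\le C_b/(1+t^2)$. Since $(\sqrt\rho-1)^2\le|\rho-1|$, we get $\sqrt{\rho_j}\,\mathcal Db\to\mathcal Db$. Thus $\Pi_{\rho_j}h\to h$ for $h\in\mathcal B_1$.

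It remains to show that every weak subsequential limit of a bounded sequence $h_j\in\mathcal B_{\rho_j}$ lies in $\mathcal B_1$. For $u\perp\mathcal B_1$, this gives $\|\Pi_{\rho_j}u\|^2=\langle\Pi_{\rho_j}u,u\rangle\to0$.

*Identifying the limit.* Suppose $h_j\rightharpoonup h$. By approximation we may take $h_j=\sqrt{\rho_j}\,\mathcal Db_j$. Then
$$\|h_j\|^2\ge\Big(\int_I\rho_j\Big)\inf_{a\in\mathbb R}\int(b_j-a)^2g^- .$$
After subtracting constants and passing to a subsequence, $b_j$ converges weakly in $L^2(g^-)$, and hence in $L^2$ of every compact set, to some $b$. Now
$$h_j(t,z)-h_j(t,z')=\sqrt{\rho_j(t)}\,\big(b_j(t+z)-b_j(t+z')\big),$$
and $\sqrt{\rho_j}\to1$ strongly in $L^2_{\rm loc}$. Testing against bounded, compactly supported functions of $(t,z,z')$ gives
$$h(t,z)-h(t,z')=b(t+z)-b(t+z')\quad\text{a.e.}$$
Also $\int h(t,z)g(z)dz=0$ for almost every $t$. Hence $h=\mathcal Db$, and
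$$\|\mathcal Db\|^2=\tfrac12\int\mathbb E\big[b(t+Z)-b(t+Z')\big]^2dt<\infty,\tag{S.4}$$
where $Z'$ is an independent copy of $Z$.

*Approximating the limit.* Let $b^M$ be $b$ clipped to $[-M,M]$. The increments of $b-b^M$ are dominated by those of $b$. By (S.4) and dominated convergence, $\mathcal Db^M\to\mathcal Db$. We may therefore assume that $b$ is bounded.

Let $\eta_R(y)=(1-|y|/R)_+$. Formula (S.4) gives $\|\mathcal D\eta_R\|^2\le\|\eta_R'\|_2^2=2/R$. The increment of $(1-\eta_R)b$ between $y$ and $y'$ is at most
$$(1-\eta_R(y))\,|b(y)-b(y')|+\|b\|_\infty|\eta_R(y)-\eta_R(y')|$$
in absolute value. The contribution of the first term to (S.4) vanishes by dominated convergence, and that of the second is $O(1/R)$. So $\mathcal D(\eta_Rb)\to\mathcal Db$, and $h\in\mathcal B_1$. ∎

**Lemma S.3.** *The operator $G_1$ is the Fourier multiplier with symbol $\Lambda$.*

*Proof.* Since $\|\mathcal Db\|\le\|b\|_2$, the space $\mathcal B_1$ is the closure of $\mathcal DL^2(\mathbb R)$. The Fourier transform in $t$ sends $\mathcal Db$ to $\hat b(\xi)e_\xi(z)$, where $e_\xi(z)=e^{i\xi z}-\varphi(\xi)$. In $L^2(g)$ we have $\|e_\xi\|^2=1-|\varphi(\xi)|^2$, which is positive for $\xi\ne0$. Therefore $\Pi_1$ acts at frequency $\xi$ as the projection onto $e_\xi$. The symbol of $J^*\Pi_1J$ is $|\langle z,e_\xi\rangle|^2/\|e_\xi\|^2=\Lambda(\xi)$. ∎

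In particular $0\le\Lambda\le1$. Since $\Lambda$ is even, Lemma S.1 gives $c_g\le C_g$.

### S.1.4 Trace asymptotics

**Proposition S.1.** *Let Assumption 3.4 hold. Let $M$ be a bounded Borel function, acting by multiplication, and let $F(\lambda)=\lambda F_1(\lambda)$ with $F_1$ continuous on $[0,1]$. As $\sigma\to0$,*
$$\sigma\operatorname{tr}\big(MF(G)\big)\longrightarrow\Big(\int_KM(t)\,dt\Big)\frac1\pi\int_0^\infty F(\Lambda(\xi))\,d\xi .$$

*Proof.* By (S.3) and uniform polynomial approximation of $F_1$, it suffices to treat $F(\lambda)=\lambda^r$ with $r\ge1$. The set function $E\mapsto\operatorname{tr}(\mathbf 1_EG^r)$ is a finite measure, so Fubini's theorem gives
$$\sigma\operatorname{tr}(MG^r)=\int\operatorname{tr}\big(\mathbf 1_{[t_0,t_0+\sigma)}MG^r\big)\,dt_0 .\tag{S.5}$$
By Lemma S.1 the integrand is bounded by $C_g\|M\|_\infty$. It vanishes when $t_0$ is farther than $\sigma$ from $K$. We compute its limit for almost every $t_0\in K$.

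Let $\rho$ be the density of $\mu$. Almost every $t_0\in K$ is a Lebesgue point of both $\rho$ and $M$, with $\rho(t_0)>0$. Fix such a point, and put $\rho_\sigma(t)=\rho(t_0+\sigma t)/\rho(t_0)$ and $M_\sigma(t)=M(t_0+\sigma t)$. The Lebesgue point theorem for the Poisson kernel gives
$$\int\frac{|\rho_\sigma(t)-1|}{1+t^2}\,dt\to0 .$$
Hence $\Pi_{\rho_\sigma}\to\Pi_1$ strongly, by Lemma S.2. Also $M_\sigma\mathbf 1_I\to M(t_0)\mathbf 1_I$ strongly.

In the fixed space, $T_{\rho_\sigma}$ has kernel $\sqrt{\rho_\sigma(t)\rho_\sigma(t')}\,\kappa(t,t',z)/\int_I\rho_\sigma$. Since $\sqrt{\rho_\sigma}\to1$ in $L^2(I)$ and $\int\kappa^2g\,dz\le C_g$, it converges to $T_1$ in Hilbert–Schmidt norm. Multiplication by bounded, strongly convergent, self-adjoint operators preserves Hilbert–Schmidt convergence. By (S.2), therefore,
$$S_\sigma:=\mathbf 1_IJ^*\Pi_{\rho_\sigma}\longrightarrow\mathbf 1_IJ^*\Pi_1$$
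in that norm. The integrand in (S.5) equals
$$\operatorname{tr}\big(M_\sigma S_\sigma(\Pi_{\rho_\sigma}JJ^*\Pi_{\rho_\sigma})^{r-1}S_\sigma^*\big).$$
It converges to $M(t_0)\operatorname{tr}(\mathbf 1_IG_1^r\mathbf 1_I)$, which is $M(t_0)\pi^{-1}\int_0^\infty\Lambda^r$ by Lemma S.3. Dominated convergence completes the proof. ∎

## S.2 Proofs

### S.2.1 Proof of Proposition 3.1

Let $p(y\mid x)$ be the true conditional density. It is bounded away from zero for $y$ in a compact set, uniformly in $x$. By truncation, $\mathcal B$ contains $w(b(Y)-\mathbb E[b(Y)\mid X])$ whenever $wb(Y)\in L^2(P_s)$. In particular $wZ\in\mathcal B$. Let $\chi(y)=\operatorname{sign}(y)\mathbf 1\{|y|\le1\}$, so that $\int\chi=0$ and $\int y\chi=1$.

Differentiating the marginal and conditional mean constraints shows that every score lies in $\mathcal T$. We show that the scores are dense in $\mathcal T$.

*Bounded elements are scores.* Let $h\in\mathcal T$ be bounded, and write $\sigma J^*h=u^\top\dot f$. The remainder $r_\epsilon=f_{\theta+\epsilon u}-f-\epsilon u^\top\dot f$ is uniformly $o(\epsilon)$. Define
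$$p_\epsilon(y\mid x)=p(y\mid x)(1+\epsilon h(x,y))+(r_\epsilon(x)-\mathbb E_kr_\epsilon)\chi(y).$$
Then $p_\epsilon/p=1+\epsilon h+o(\epsilon)$ uniformly, so for small $\epsilon$ this is a differentiable family of conditional densities with score $h$. Its mean is $f_{\theta+\epsilon u}-\mathbb E_kr_\epsilon$. Because the model has an intercept, this mean belongs to it, with parameter $\theta+\epsilon u+o(\epsilon)$. Note that $u=\mathbb E_s[\psi_0h]$.

The target response marginal is exactly unchanged. Indeed, $h\perp\mathcal B$ gives $\mathbb E_k[h\mid Y]=0$, and the last term of $p_\epsilon$ integrates to zero against $P_{k,x}$.

*Bounded elements are dense.* For $h\in\mathcal T$, the function $v=J^*h\in V$ satisfies $\mathbb E_kv=\langle h,wZ\rangle=0$. Thus $\sigma v(x)\chi(y)/p(y\mid x)$ is a bounded element of $\mathcal T$ with the same image under $J^*$. It suffices to prove density in $\mathcal S=\{h\in\mathcal T:J^*h=0\}$.

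Suppose that $h\in\mathcal S$ is orthogonal to all bounded elements of $\mathcal S$. These include $a(x)\beta(y)/p(y\mid x)$, where $a$ is bounded with $\mathbb E_s[wa]=0$, and $\beta$ is bounded and compactly supported with $\int\beta=\int y\beta=0$. For each such $\beta$, the function $x\mapsto\int h(x,y)\beta(y)dy$ is therefore a multiple of $w$. The multiple is $\int b\beta$, where
$$b(y)=\mathbb E_s[w(X)h(X,y)]\big/\mathbb E_sw^2$$
is locally square integrable. Using a countable dense family of $\beta$ on each compact interval, we conclude that
$$h(x,y)=w(x)b(y)+a_0(x)+a_1(x)y\quad\text{a.e.}$$
Restricting to $|y|\le1$ shows that $a_0,a_1\in L^2(P_{s,x})$, and hence $wb(Y)\in L^2(P_s)$. Centering given $X$ now gives $h\in\mathcal B+\operatorname{range}J$. Since $h$ is orthogonal to both spaces, $h=0$.

The bounded scores form a linear space with closure $\mathcal T$. The convolution and local asymptotic minimax theorems [16, Theorems 25.20 and 25.21] therefore give the bound $\operatorname{Cov}(\Pi_{\mathcal T}\psi_0)$.

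*Attainment.* The influence functions of (1) are
$$wb-\mathbb E_kb,\qquad wa-\mathbb E_ka,\qquad \sigma J(a-\Pi_Va).$$
All are orthogonal to $\mathcal T$. Their closed span contains $JV^\perp$. It also contains $\mathcal B$, as one sees by taking $a=\mathbb E[b(Y)\mid X]$. Hence it contains $\mathcal H\ominus\mathcal T=\overline{\mathcal B+JV^\perp}$.

Finite linear combinations thus approximate $\psi_0-\Pi_{\mathcal T}\psi_0$. Subtracting the corresponding statistics from $\hat\theta$ gives regular estimators with covariance arbitrarily close to $\Sigma_*$. For a fixed linearly independent list, the optimal coefficients are consistently estimated from sample covariances, which does not change the limit. ∎

### S.2.2 Proof of Theorem 3.1

Put $\Gamma_V=\Pi_V-J^*\Pi_{\mathcal T}J$. Computing in an orthonormal basis of $V$ gives $D=\operatorname{tr}\Gamma_V$. With eigenvalues listed in decreasing order, we claim that
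$$\Pi_V\Gamma\Pi_V\le\Gamma_V,\qquad\lambda_j(\Gamma_V)\le\lambda_j(\Gamma)=:\lambda_j .\tag{S.6}$$

Both operators in the first inequality vanish on $V^\perp$. On $V$ the inequality follows from $\mathcal T\perp\mathcal B$, which gives $\|\Pi_{\mathcal T}Jv\|^2+\|\Pi_{\mathcal B}Jv\|^2\le\|v\|^2$.

For the second, let $\mathcal T_0=\{h\in\mathcal H:J^*h\in V\}$ and $\mathcal B_V=\overline{\Pi_{\mathcal T_0}\mathcal B}$. Then $\mathcal T=\mathcal T_0\ominus\mathcal B_V$, so $\Gamma_V=J^*\Pi_{\mathcal B_V}J$. The nonzero eigenvalues of $\Gamma$ and $\Gamma_V$ are the max–min values of $\|J^*h\|^2/\|h\|^2$ on $\mathcal B$ and $\mathcal B_V$, respectively.

Now $\Pi_{\mathcal T_0}h=h-J\Pi_{V^\perp}J^*h$. Applying this projection subtracts the same amount, $\|\Pi_{V^\perp}J^*h\|^2$, from the numerator and the denominator. The ratio is at most one, so it cannot increase. Every $j$-dimensional subspace of $\Pi_{\mathcal T_0}\mathcal B$ lifts to a $j$-dimensional subspace of $\mathcal B$, which proves (S.6).

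*Part (a).* By (S.6) and (S.3), $D\le\operatorname{tr}\Gamma\le C_g(1+A/\sigma)$.

*Part (b).* Choose a $p$-dimensional space $V$ of bounded functions that contains the constants and close $L^2$ approximations to the first $p-1$ eigenfunctions of $\Gamma$. The model $f+V$, with the non-intercept coefficients restricted to a ball, satisfies Assumption 3.3. By (S.6) it has $D\ge\operatorname{tr}(\Pi_V\Gamma\Pi_V)$. Therefore
$$\sum_{j\le p-1}\lambda_j\le D_p\le\sum_{j\le p}\lambda_j .$$
The two sides differ by at most one, and $\sup_pD_p=\operatorname{tr}G$. Proposition S.1 with $M=1$ and $F(\lambda)=\lambda$ gives the first limit.

For the second, write
$$\sigma\sum_{j\le p}\lambda_j=\min_{0\le\tau\le1}\big\{p\sigma\tau+\sigma\operatorname{tr}(G-\tau)_+\big\}.$$
By Proposition S.1, $\sigma\operatorname{tr}(G-\tau)_+\to(L/\pi)\int_0^\infty(\Lambda-\tau)_+$ for each $\tau$. These functions of $\tau$ are monotone and their limit is continuous, so the convergence is uniform. The right side therefore tends to
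$$\frac L\pi\min_{0\le\tau\le1}\Big\{\pi\alpha\tau+\int_0^\infty(\Lambda-\tau)_+\Big\}=\frac L\pi\int_0^{\pi\alpha}\Lambda^* .$$
Dividing by $p\sigma\to\alpha L$ gives $\Psi(\alpha)$.

For Gaussian noise, $\Lambda(\xi)=\xi^2/(e^{\xi^2}-1)$ is decreasing on $(0,\infty)$, and
$$c_g=\frac1\pi\sum_{j\ge1}\int_0^\infty\xi^2e^{-j\xi^2}d\xi=\frac1{4\sqrt\pi}\sum_{j\ge1}j^{-3/2}.\qquad∎$$

### S.2.3 Proof of Theorem 3.2

*Gains in a fixed model.* Split $\psi_0$ into its projection on $\mathcal T$ and the remainder. Correspondingly, $\sqrt n(\hat f-f)\Rightarrow e_*+e$, where $e_*$ and $e$ are independent Gaussian elements of $V$. The element $e$ has covariance operator $\sigma^2\Gamma_V$ on $L^2(P_{s,x})$, and $\mathcal G_{\rm all}=\mathbb E\|e\|_k^2$.

By Le Cam's third lemma, the influence function of a discrepancy is orthogonal to $\mathcal T$. For (2), therefore,
$$\sqrt n(\tilde f-f)\Rightarrow e_*+e+\sum_j\zeta_jh_j(f),$$
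where $e_*$ is independent of $(e,\zeta)$. The gain is
$$\mathbb E\|e\|_k^2-\mathbb E\Big\|e+\sum_j\zeta_jh_j(f)\Big\|_k^2 .$$
Write $\mathsf Ev=\mathbb E_k[v(X)\mid f(X)]$. By Pythagoras' theorem the gain is at most $\mathbb E\|\mathsf Ee\|_k^2$.

This value is approached. The coordinates of $e$ can be approximated by limits of discrepancies, as shown in Section S.2.1. For $v$ in a basis of $V$, the function $\mathsf Ev$ can be approximated by Lipschitz functions of $f$. Hence $\mathcal G_{\rm post}=\mathbb E\|\mathsf Ee\|_k^2$.

For affine $h_j$, the upper bound holds with $\mathsf E$ replaced by the projection onto $\operatorname{span}(1,f)$ in $L^2(P_{k,x})$. Whenever $\|u\|_k=1$,
$$\mathbb E\langle e,u\rangle_k^2=\sigma^2\langle wu,\Gamma_Vwu\rangle_{L^2(P_{s,x})}\le\sigma^2\|w\|_\infty .$$
Thus $\mathcal G_{\rm aff}\le2\sigma^2\|w\|_\infty$.

*The flexible limit.* As $V$ increases, $\Pi_V\Gamma\Pi_V\to\Gamma$ in trace norm. By (S.6), the operator $\Gamma_V-\Pi_V\Gamma\Pi_V$ is positive, and its trace is at most $\operatorname{tr}\Gamma-\operatorname{tr}(\Pi_V\Gamma\Pi_V)\to0$. Hence $\Gamma_V\to\Gamma=UGU^*$ in trace norm.

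The quadratic forms $\|v\|_k^2$ and $\|\mathsf Ev\|_k^2$ are bounded on $L^2(P_{s,x})$, and
$$\|Uv\|_k^2=\int\frac{w_2}{w_1}\,v^2\,d\mu,\qquad\|\mathsf EUv\|_k^2=\int w_1v^2\,d\mu .$$
It follows that
$$\mathcal G_{\rm all}^\infty=\sigma^2\operatorname{tr}\Big(\frac{w_2}{w_1}G\Big),\qquad\mathcal G_{\rm post}^\infty=\sigma^2\operatorname{tr}(w_1G).$$
Both multipliers are bounded by $\|w\|_\infty$, so Proposition S.1 gives the stated asymptotics. Their difference is $\operatorname{Var}_k(w\mid f(X)=t)/w_1(t)$. It vanishes almost everywhere on $K$ exactly when $w(X)$ is a function of $f(X)$ under the target, and in that case the two traces coincide. ∎

### S.2.4 Proof of Theorem 3.3

Rescale so that $\sigma=1$. Then $1\le A\le1/(3\delta)$ and $\ell\ge1$. Let $\gamma$ be the standard normal density. Under $P_f$, the target response density is a mixture $q(y)=\int\gamma(y-t)\,\nu(dt)$, where $\nu$ is a probability measure on $[0,A]$.

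**Part (a).** We construct a finite list of marginals such that every $\mathcal N_\delta(f)$ contains a law whose marginal is exactly on the list. Put $\tau=\delta/(C_1A^2)$ and $\eta=\delta^{C_2}$, where first $C_1$ and then $C_2$ are chosen sufficiently large.

*Partitioning the mixtures.* Cut $[0,A]$ into at most $1+A/\sqrt\ell$ intervals $I_i$ of length at most $\sqrt\ell$, with left endpoints $t_i$. On $I_i$, expand $\gamma(y-t)$ in powers of $(t-t_i)/\sqrt\ell$. Fourier inversion gives $\|\gamma^{(j)}\|_\infty\le(2^jj!)^{1/2}$. So the $j$th coefficient, and the remainder of order $j$, are at most $((2\ell)^j/j!)^{1/2}$. This is at most $e^\ell$ for all $j$. It is at most $\eta/4$ for $j=r:=\lceil C_3\ell\rceil$, if $C_3$ is large enough.

Up to uniform error $\eta/4$, the mixture is thus determined by the $n_0\le r(1+A/\sqrt\ell)$ numbers
$$\int_{I_i}\Big(\frac{t-t_i}{\sqrt\ell}\Big)^j\nu(dt)\in[0,1],\qquad j<r .$$
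Quantize each to precision $\eta e^{-\ell}/(2n_0)$. This partitions the mixtures into at most $\exp(Cn_0\ell)\le\exp(C'H)$ cells, each of uniform diameter at most $\eta$, with $C'$ absolute.

Let $\bar q$ be the pointwise supremum over a cell. For $q$ in that cell,
$$0\le\bar q(y)-q(y)\le\min\{\eta,\ \gamma(\operatorname{dist}(y,[0,A]))\}.$$
Bounding the minimum by the geometric mean gives
$$\int(1+y^2)(\bar q-q)\,dy\le C\sqrt\eta\,A^3\le\tau/2 .\tag{S.7}$$
In particular $\tau_0:=\int\bar q-1\le\tau/2$. Let $u$ be the uniform density on $[-4A,4A]$. Assign to the cell the probability density
$$q^\circ=\frac{\bar q+(\tau-\tau_0)u}{1+\tau}.$$

*Matching the marginal exactly.* Given $f$, let $q$ be its mixture and $q^\circ$ the density assigned to its cell. Let $\chi_A(y)=\operatorname{sign}(y)\mathbf 1\{|y|\le4A\}/(16A^2)$, so that $\int\chi_A=0$ and $\int y\chi_A=1$. Define
$$p^\circ(y\mid x)=\frac{\gamma(y-f(x))+(\bar q-q)(y)+(\tau-\tau_0)u(y)+\tau(f(x)-\mathbb E_kf)\chi_A(y)}{1+\tau}.$$
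The last term of the numerator is at most $\tau/(16A)$ in absolute value, so the third term dominates it. Thus $p^\circ$ is a conditional density. Its target response density is exactly $q^\circ$, and its mean is
$$f(x)+\frac{\int y(\bar q-q)\,dy-\tau\mathbb E_kf}{1+\tau},$$
which is $f(x)$ plus a constant. By (S.7), the left side of (3) is at most $CA^2\tau\le\delta$. Hence $p^\circ\in\mathcal N_\delta(f)$.

*Running the learner.* Run $\bar f$ on the source sample once for each assigned density, and clip the outputs to $[0,A]$. Consider the run with $q^\circ$. Under $p^\circ$ it receives the correct marginal.

The laws of the source sample under $p^\circ$ and $P_f$ differ by at most $n\delta$ in total variation, and the clipped loss relative to $f$ is at most $A^2$. The two regression functions differ by at most $\delta$. Under $P_f$, this candidate therefore has risk at most
$$\sup_{P\in\mathcal N_\delta(f)}\mathcal R(\bar f,P)+2A\delta+A^2n\delta .$$

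*Aggregation.* We use the following result for Gaussian regression [15]. Given $M\ge2$ fixed functions $f_j$ with values in $[0,A]$, and $m$ independent target pairs from $P_f$, there is an aggregate satisfying
$$\mathbb E\|\tilde f-f\|_k^2\le\min_j\|f_j-f\|_k^2+C(A^2+\sigma^2)\frac{\log M}{m+1}$$
for every $f$ with values in $[0,A]$. Apply it conditionally on the candidates, with $\log M\le CH$, and take expectations. This proves (a).

**Part (b).** Put
$$h=\pi\sqrt{2/\ell}\le1,\qquad n_1=\lfloor A/h\rfloor,\qquad r=\lfloor\ell/(4\log2)\rfloor,\qquad B=n_1r .$$
Then $cA\ell^{3/2}\le B\le A\ell^{3/2}\le m$. Choose disjoint subintervals $E_0$ and $E_i,E_i'$ $(1\le i\le B)$ of $[0,1]$, each of length $1/(4m)$.

Read $\omega\in\{0,1\}^B$ as $n_1$ integers $a_j\in\{0,\dots,2^r-1\}$, and define $f_\omega$ as follows.

- On $(E_i,E_i')$ it takes the values $(A,0)$ if $\omega_i=1$, and $(0,A)$ otherwise.
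- Inside $E_0$ it takes the value $jh$ on a set of length $a_j\delta^{1/2}$, for $1\le j\le n_1$. These sets can be chosen disjoint, since their total length is at most $m\delta^{1/4}\le1/(4m)$.
- Elsewhere it is zero.

*The marginal determines $\omega$.* For $\omega\ne\omega'$, the laws of $f_\omega(X)$ and $f_{\omega'}(X)$ differ by a signed measure on $h\mathbb Z$ with an atom of size at least $\delta^{1/2}$. Its Fourier transform has modulus at least $\delta^{1/2}$ somewhere on $[-\pi/h,\pi/h]$. The response densities therefore satisfy
$$\|q_\omega-q_{\omega'}\|_1\ge\delta^{1/2}e^{-\pi^2/(2h^2)}=\delta^{3/4}>2\delta .$$
Every law in $\mathcal N_\delta(f_\omega)$ has a response density within $\delta$ of $q_\omega$ in $L^1$. Choosing the nearest $q_\omega$ recovers $f_\omega$, with risk at most $\delta^2$.

*Labeled pairs do not.* Draw $\omega$ uniformly. With probability at least $1/4$, no sample point falls in $E_0\cup E_i\cup E_i'$. On this event the likelihood does not depend on $\omega_i$. The Bayes risk on $E_i\cup E_i'$ is therefore at least
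$$\frac14\cdot\frac1{2m}\cdot\frac{A^2}4=\frac{A^2}{32m}.$$
Summing over $i$ gives $A^2B/(32m)$, as required. ∎

### S.2.5 Proof of Corollary 3.1 and Remark 3.3

Enlarge $A$ if necessary so that $A\ge\sigma$. For the upper bound, ignore the marginal and clip to $[0,A]$. Passing from $P_f$ to a law in $\mathcal N_{\delta_n}(f)$ changes the risk by $O(n\delta_n)=O(1/n)$.

For the lower bound, take $m$ further source pairs and retain each with probability $w(X)/\|w\|_\infty$. Given their number $m'$, the retained pairs are independent target pairs. Since $m'$ is binomial,
$$\mathbb E[(m'+1)^{-1}]\le\|w\|_\infty/(m+1).$$
Theorem 3.3(a) then gives $\mathcal R_{n+m}\le\mathcal R_n^{\rm marg}+C'\log^2(1/\delta_n)/m$. Take $m=\lceil\epsilon n\rceil$, divide by $\mathcal R_n$, and let $n\to\infty$ and then $\epsilon\to0$. Regular variation yields $\mathcal R_n^{\rm marg}/\mathcal R_n\to1$.

Finally, an estimator based on $N$ unlinked responses can be run from $P_{k,y}$ by sampling. Under a law in $\mathcal N_\delta(f)$, the distribution of its input is within $(n+N)\delta$ in total variation of that under $P_f$. Take $\delta_n=(n+N)^{-2}$. After clipping, its worst-case risk over $\{P_f:f\in\mathcal F\}$ is at least $\mathcal R_n^{\rm marg}-O(1/n)$, and the corollary applies. ∎
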